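# The Price of Polynomial Time in Online Statistical Model Checking of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical model checking estimates the reachability value of a Markov decision process (MDP) whose graph is known but whose probabilities can only be sampled. A recent approach keeps separate confidence sequences for all state-action pairs. We ask how many samples any other method could save. For confidence 0.9 and precision $\varepsilon\le 1/16$, we construct MDPs with $N$ transitions on which one correct algorithm needs $O(1/\varepsilon)$ samples, independently of $N$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every correct polynomial-time algorithm needs $\Omega(N/\varepsilon)$ samples on infinitely many of them. Conversely, if some correct algorithm needs $T$ samples on a given MDP, confidence sequences with a suitable sampler need $O(NT\log^2(NT))$. They run in polynomial time when the only cycles are self-loops, as in our examples. On such MDPs, the linear gap is therefore the largest possible up to logarithms.

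## 1 Introduction

*Markov decision processes* (MDPs) describe systems in which a controller chooses actions and chance chooses their outcomes. Often we know which outcomes are possible, but not how likely they are. *Statistical model checking* (SMC) then simulates the system until it can report the optimal probability of reaching a goal with a prescribed precision and confidence [2]. Since simulations are expensive, methods are compared by the number of samples they need.

Kueffner, Meggendorfer, Weininger and Wienhöft [1] recently reduced this number by a factor of about 50 in experiments. They divide the error budget among the state-action pairs, maintain *confidence sequences* at each pair, and combine the local estimates by robust value iteration. They ask for as few samples as possible, but leave this goal informal, noting that worst-case bounds say little about a given model.

However, local estimates have an evident weakness. They allow all pairs to deviate unfavourably at once, and they say nothing about a pair that was never sampled. A global argument can do better. For example, inspecting a few random pairs shows that *most* pairs behave well, which may already determine the value. The revised version of [1] considers one global confidence set and discards it as intractable. This leaves open how much global reasoning can gain, and whether some other, efficient algorithm could realise that gain.

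**Contributions.** We answer both questions up to logarithmic factors. Let $N$ be the number of transitions, and fix the confidence at 0.9.

Firstly, for every rational precision $\varepsilon\le1/16$ we give a family of MDPs on which a single correct algorithm needs $O(1/\varepsilon)$ samples. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every correct polynomial-time algorithm needs $\Omega(N/\varepsilon)$ samples on infinitely many members (Thm. 1). The bound covers all samplers, stopping rules and uses of pre-sampling, provided that all samples are counted. Under the randomised exponential time hypothesis, the family can be chosen so that even time $2^{N^{1-\eta}}$ does not help, for any fixed $\eta>0$.

Secondly, we equip the confidence sequences of [1] with samplers that compete with every correct algorithm on every MDP (Thm. 2). If the competitor needs $T$ samples, they need $O(NT\log^2(NT))$, and one logarithm disappears if every state can be sampled directly. The method runs in polynomial time when the only cycles are self-loops.

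Technically, we place a formula in the graph of the MDP and a secret-shared assignment in its probabilities. The MDP decodes the shares itself, with only linear overhead. A random spot check determines the value if the formula is unsatisfiable, and no cheap check is sound otherwise.

### Related Work

*SMC of MDPs.* The works [1,2,3] develop sound methods with increasingly tight local estimates. We know of no earlier separation between efficient and inefficient algorithms for their problem.

*Hardness of Global Inference.* Policy evaluation under coupled uncertainty sets is NP-hard [4]. Instance-specific lower bounds for policy identification and policy testing are non-convex programs [5,6], and the analogous regret bound is hard to compute for discrete model classes [7]. These results concern particular optimisation problems, which an algorithm might avoid solving. We bound the samples used by every efficient algorithm.

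*Computational Sample Complexity.* The closest idea is due to Decatur, Goldreich and Ron [8], who separate efficient from inefficient learning using one-way functions and codes that hide their message from a few observations. Blanc et al. [9] obtain trade-offs in PAC learning from NP-hardness. Kane et al. [10] decide satisfiability by simulating a reinforcement learner on an exponentially large MDP. Our MDPs are given explicitly, and are easy to solve once their probabilities are known.

*Tools.* Our encoding combines packed secret sharing [11], redistribution along expanders [12], and levels of geometrically growing size [13]. Secret sharing in linear time is known [14]; we additionally need a monotone decoder. Our sampler uses weights inversely proportional to sample counts, as in [15].

## 2 Preliminaries

### 2.1 Markov Decision Processes

An MDP has finitely many states, an initial state $\hat s$, an absorbing goal $s_+$, and a distribution $P_e$ over successors for every state-action pair $e$. A *transition* is a pair together with a successor of positive probability. The *graph* lists all transitions without their probabilities, and $N$ is their number. The *value* $\mathsf V(P)$ is the maximal probability of reaching $s_+$ from $\hat s$. An MDP is *almost acyclic* if its only cycles are self-loops.

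### 2.2 Statistical Model Checking

With *simulation access*, the setting of [1], an algorithm starts in $\hat s$, chooses actions, observes successors, and may reset at any time. With *every-state access*, it may sample any pair directly. In both cases, each observed transition is one sample.

> **Problem: Online Grey Box MDP-SMC**
>
> **Input:** The graph of an MDP, sampling access to its unknown probabilities $P$, and a precision $\varepsilon>0$.
>
> **Output:** A number $v$ with $|v-\mathsf V(P)|\le\varepsilon$.

An algorithm is *correct* if, on every input, it returns such a number with probability at least $9/10$. Algorithms with this or any higher confidence below 1 exist [1,2].

The *cost* of an algorithm on an input is the least $T$ such that it stops within $T$ samples with probability at least $3/4$. Its expected number of samples is at least a quarter of its cost, so our lower bounds also hold in expectation. It *runs in time* $f(N)$ if, for fixed $\varepsilon$, it uses at most $f(N)\cdot\mathrm{poly}(t)$ steps before stopping or requesting its $t$-th sample.

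A *formula* is a 3-CNF with $n\ge2$ variables and at most $n$ clauses. By padding, satisfiability of such formulas is NP-complete. By sparsification [18], the *randomised exponential time hypothesis* (rETH) rules out bounded-error algorithms for it with running time $2^{o(n)}$.

### 2.3 The Confidence Sequence Framework

We use the `BetaTest` of [1] with uniform prior. If a transition occurred $\xi$ times in $t_e$ samples of its pair $e$, its interval consists of all $q$ with

$$
\Big((t_e+1)\tbinom{t_e}{\xi}\,q^{\xi}(1-q)^{t_e-\xi}\Big)^{-1}\le 10N. \tag{1}
$$

We round the endpoints outwards, by at most $1/t_e$. Let $\mathcal C$ be the set of transition functions that have the given graph and respect all intervals. By Ville's inequality and the union bound, with probability at least $9/10$ we have $P\in\mathcal C$ at all times [1]. We call this event *coverage*.

The algorithm `CS` computes $L=\inf_{Q\in\mathcal C}\mathsf V(Q)$ and $U=\sup_{Q\in\mathcal C}\mathsf V(Q)$. It returns their midpoint once $U-L\le2\varepsilon$. We specify its sampler in Sec. 4.

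In an almost acyclic MDP, repeating the action of a pair $e$ until its state $s$ is left yields the value $\sum_{r\ne s}Q_e(r)V(r)/\sum_{r\ne s}Q_e(r)$. This is monotone in the successor values $V(r)$, and different pairs vary independently in $\mathcal C$. Hence one backward pass, with one linear-fractional program per pair, computes each of $L$ and $U$ in polynomial time.

## 3 Limits of Efficient MDP-SMC

In this section, we construct the MDPs behind our main result. All proofs are in App. A.

**Theorem 1.** *For every $\eta\in(0,1)$ there are constants $c,C>0$ and a correct algorithm* `Audit` *with the following property. For every rational $\varepsilon\in(0,1/16]$ there is an infinite family $\mathcal F_\varepsilon$ of almost acyclic MDPs, with at most three successors per action, such that at precision $\varepsilon$ and under either form of access:*

1. `Audit` *has cost at most $C/\varepsilon$ on every member.*
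2. *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every correct polynomial-time algorithm has cost at least $cN/\varepsilon$ on infinitely many members.*
3. *Under rETH, the same holds for every correct algorithm running in time $2^{N^{1-\eta}}$.*

*Notation.* Fix $k=\lceil1/\eta\rceil$ and $\lambda>0$ with $36\lambda^2\le3^{-(k+1)}$. Constants in this section depend only on $k$.

We use explicit expanders of all sizes. There is a constant $d$ such that, for every $M$, one can construct in time $\mathrm{poly}(M)$ a symmetric matrix $W\in\mathbb N^{M\times M}$ with row sums $d$ and

$$
\sum_{i\in A,\,j\in B}W_{ij}\le\frac{d|A||B|}{M}+\lambda d\sqrt{|A||B|}\qquad\text{for all }A,B\subseteq[M]. \tag{2}
$$

This is the expander mixing lemma [17] for a fixed power of the graphs in [16, Sec. 2]. We also fix a finite field $\mathbb F$ with distinct elements $\alpha_1,\dots,\alpha_d,\beta_1,\dots,\beta_{3d}$.

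### 3.1 Hiding an Assignment

A *block* is a vector $x\in\mathbb F^d$. To *share* it, draw a uniformly random polynomial $f$ of degree less than $2d$ with $f(\alpha_h)=x_h$ for all $h$. The *shares* are $f(\beta_1),\dots,f(\beta_{3d})$. By interpolation, any $d$ shares are uniformly distributed regardless of $x$, and any $2d$ shares determine $f$.

We encode an assignment $w\in\{0,1\}^n$ in levels. Level 0 consists of the $n$ blocks $(w_i,0,\dots,0)$. If a level has $M$ blocks, the next has $3M$, indexed by $[M]\times[3]$. To fill them, we share all old blocks independently and send $W_{ij}$ shares of old block $i$ to each of the new blocks $(j,1),(j,2),(j,3)$, in a fixed order. Every share is used once, and every new block receives $d$ shares.

We stop at level $\ell=\lceil(\log_3n)/k\rceil$, which has

$$
m=3^\ell n\le3n^{1+1/k}
$$

blocks. They form the random word $\mathrm{Enc}(w)$.

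For a set $B$ of blocks on one level, its *shadow* $\partial B$ consists of the blocks on the previous level that send more than $d$ shares into $B$. Intuitively, these are the only blocks that reading $B$ can expose, and also the only ones that erasing $B$ can destroy.

**Lemma 1.** *Let $B$ be a set of at most $m/18$ blocks on level $\ell$. Then $\partial^\ell B=\emptyset$, and the distribution of $\mathrm{Enc}(w)$ restricted to $B$ does not depend on $w$.*

### 3.2 Monotone Decoding

Bellman backups are monotone, so we need a decoder without negations. For each level, each position in one of its blocks, and each $a\in\mathbb F$, we introduce a wire meaning "this position may hold $a$". The *list* of a position contains the symbols whose wires are true. A block is *ambiguous* if one of its lists has at least two symbols.

The wires on level $\ell$ are the inputs, and we identify a truth assignment to them with its set $X$ of true inputs. A word $y$ on level $\ell$ gives the set $X_y$, in which every list contains exactly the corresponding symbol of $y$.

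On the other levels, the wire for symbol $a$ at position $h$ of block $i$ is

$$
\bigvee_{\substack{\deg f<2d\\ f(\alpha_h)=a}}\ \bigwedge_{u=1}^{3d}\ \big[\text{the position receiving share }u\text{ of block }i\text{ may hold }f(\beta_u)\big]. \tag{3}
$$

Finally, we evaluate a formula $\varphi$ on level 0. The positive literal of variable $i$ is the wire for symbol 1 at the first position of block $i$, and its negative literal is the wire for symbol 0.

Let $\Gamma_\varphi$ be the resulting circuit, written with AND and OR gates that each have two distinct children. Since (3) has constant size and the levels grow geometrically, $\Gamma_\varphi$ has size $O(m)$.

**Lemma 2.** *If $y$ is a possible outcome of $\mathrm{Enc}(w)$, then $\Gamma_\varphi$ accepts $X_y$ exactly when $w$ satisfies $\varphi$. If $\varphi$ is unsatisfiable, then $\Gamma_\varphi$ rejects every $X$ with at most $m/18$ ambiguous blocks on level $\ell$.*

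### 3.3 The MDPs

The graph $G_\varphi$ has a state for each gate and input of $\Gamma_\varphi$, together with $\hat s$, $s_+$ and an absorbing sink $s_-$. For a word $y$ and $\theta=\varepsilon/m$, the MDP $\mathcal M(\varphi,y)$ on this graph is as follows.

| State | Action | Successors |
|---|---|---|
| $\hat s$ | play | the output gate |
| $\hat s$ | probe $z$, for each input $z$ | $z$ and $s_-$, with probability $1/2$ each |
| AND gate | one per child | that child |
| OR gate | a single action | itself with probability $1-\theta$, each child with $\theta/2$ |
| input $z$ | a single action | $s_-$ with probability $p_z$, otherwise $s_+$ |

Here $p_z=4\varepsilon$ if $z\in X_y$, and $p_z=\varepsilon/2$ otherwise. The graph has $N=\Theta(m)$ transitions, does not depend on $y$, and is constructible in polynomial time. We define

$$
\mathcal F_\varepsilon=\{\mathcal M(\varphi,y)\mid\varphi\text{ is unsatisfiable and }y\text{ is a possible outcome of }\mathrm{Enc}(0^n)\}.
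$$

Intuitively, the controller tries to reach a false input. From a false gate it can do so however the OR states behave.

**Lemma 3.** *Give $G_\varphi$ arbitrary probabilities, and let $p_z$ be the probability of moving from input $z$ to $s_-$. If $\Gamma_\varphi$ rejects $\{z\mid p_z>\tau\}$, then the value is at least $1-\tau$.*

### 3.4 Stopping Early

`Audit` first checks whether its input graph is $G_\varphi$ for an unsatisfiable $\varphi$. This step is computationally expensive, but takes no samples. If the check succeeds, it sets $J=70d|\mathbb F|$ and $t=\lceil(6/\varepsilon)\ln(80J)\rceil$ and proceeds as follows.

1. Draw 70 blocks of level $\ell$ independently and uniformly.
2. Probe each of their $J$ inputs $4t$ times. Reject if some input is reached fewer than $t$ times.
3. Mark an input if more than $\varepsilon t$ of its first $t$ samples lead to $s_-$. Reject if two inputs for the same position are marked.
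4. Return $1-\varepsilon$.

After a rejection, and on all other graphs, it runs a standard algorithm with confidence $19/20$ on fresh samples. Note that `Audit` receives no information about $y$ beyond its samples.

**Proposition 1.** `Audit` *is correct and has cost $O(1/\varepsilon)$ on $\mathcal F_\varepsilon$.*

If $\varphi$ is satisfiable, stopping early is unsound. The probabilities might then encode a satisfying assignment, and the OR states might steer towards true inputs. By Lemma 1, ruling this out requires information about a constant fraction of all blocks.

**Proposition 2.** *Let $\varphi$ be satisfiable, but not by $0^n$, and draw $y\sim\mathrm{Enc}(0^n)$. Even with every-state access, a correct algorithm stops on $\mathcal M(\varphi,y)$ within $T=\lfloor m/(1000\varepsilon)\rfloor$ samples with probability less than $1/3$.*

We can simulate $\mathcal M(\varphi,y)$ without knowing a satisfying assignment. An algorithm that is cheap on $\mathcal F_\varepsilon$ therefore decides satisfiability through its stopping time, which yields Thm. 1.

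The self-loops hide the OR states from direct sampling. With simulation access, a long path serves the same purpose.

**Corollary 1.** *For simulation access and $\varepsilon=1/16$, Thm. 1 holds for MDPs that are acyclic apart from the absorbing goal and sink, and whose transition probabilities are all at least $1/32$.*

## 4 Competing with Every Algorithm

In this section, we show that no method can beat confidence sequences by much more than a factor of $N$.

*Weights.* Let pair $e$ have $D_e$ successors and $t_e$ samples so far. Let $\hat P$ be the empirical transition function, taken to be uniform at unsampled pairs. Given $\Lambda\ge\ln(10N(t+1))$, where $t$ is the total number of samples, set

$$
b_e=\min\{1,\,8D_e\Lambda/t_e\},
$$

with $b_e=1$ if $t_e=0$. A *sampling rule* is any adaptive, possibly randomised procedure taking a bounded number of samples. Its *weight* $Z$ is the sum of $b_e$ over its samples, with the $b_e$ held fixed.

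Intuitively, a run of small weight cannot distinguish the members of $\mathcal C$.

**Lemma 4.** *Let $Q,Q'\in\mathcal C\cup\{\hat P\}$. For every sampling rule and every event $F$ about its run,*

$$
\big|\Pr\nolimits_Q[F,\ Z\le\tfrac1{200}]-\Pr\nolimits_{Q'}[F,\ Z\le\tfrac1{200}]\big|\le\tfrac1{10}.
$$

**Lemma 5.** *Suppose that $P\in\mathcal C$ and $U-L>2\varepsilon$. Let a correct algorithm have cost at most $T$ on $P$. Then its first $T$ samples satisfy $\Pr_P[Z>\frac1{200}]>\frac14$.*

Both lemmas remain true if the weights are increased. Thus, as long as `CS` cannot stop, the competitor shows that poorly known pairs are within reach.

*Samplers.* With every-state access, `CS` works in rounds and samples each pair $e$ exactly $D_e$ times per round.

With simulation access, it works in phases $H=1,2,4,\dots$. Phase $H$ uses $\Lambda=C_2\ln(2NH)$ and has $R=\lceil C_1N\Lambda^2\rceil$ episodes, for absolute constants $C_1,C_2$. Before each episode, `CS` tests whether it can stop. If not, it rounds the current weights up to multiples of $1/(400H)$. It then resets and executes a rule with $H$ samples, further resets allowed, that maximises the probability under $\hat P$ of collecting rounded weight above $1/200$. Dynamic programming over the state, the remaining steps and the collected weight finds this rule in time $\mathrm{poly}(N,H)$.

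**Theorem 2.** `CS` *is correct. If some correct algorithm has cost at most $T\ge1$ on a given MDP and precision, then* `CS` *has cost $O(NT\log(2NT))$ when both have every-state access, and $O(NT\log^2(2NT))$ when both have simulation access. On almost acyclic MDPs,* `CS` *runs in polynomial time.*

The competitor may be tailored to the MDP at hand. The bound has no separate dependence on a horizon, a mixing time or a smallest probability. On $\mathcal F_\varepsilon$, we obtain the following costs under either form of access.

| Algorithm | Cost |
|---|---|
| `Audit` | $O(1/\varepsilon)$ on all members |
| Any correct polynomial-time algorithm, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ | $\Omega(N/\varepsilon)$ on infinitely many members |
| `CS` | $O((N/\varepsilon)\log^2(N/\varepsilon))$ on all members |

## 5 Conclusion

Up to logarithms, the largest factor that any method can save over suitably sampled confidence sequences is the number of transitions. A saving of this order is possible, but on our examples no polynomial-time algorithm achieves more than a polylogarithmic part of it throughout, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

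The examples are artificial and their constants are large, so they do not exclude gains on practical models. For future work, it remains to close the logarithmic gap, which includes the logarithm caused by the union bound. Moreover, Thm. 2 concerns the samplers above, and we make no such claim for the guided sampling of [1].

## References

1. Kueffner, K., Meggendorfer, T., Weininger, M., Wienhöft, P.: Confidence sequences for online statistical model checking of Markov decision processes. arXiv:2606.25797 (2026). Revised as: Anytime-valid data-driven verification for MDPs
2. Ashok, P., Křetínský, J., Weininger, M.: PAC statistical model checking for Markov decision processes and stochastic games. CAV (2019)
3. Meggendorfer, T., Weininger, M., Wienhöft, P.: What are the odds? Improving statistical model checking of Markov decision processes. QEST+FORMATS (2025)
4. Wiesemann, W., Kuhn, D., Rustem, B.: Robust Markov decision processes. Math. Oper. Res. (2013)
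5. Al Marjani, A., Proutiere, A.: Adaptive sampling for best policy identification in Markov decision processes. ICML (2021)
6. Ariu, K., Wang, P.-A., Proutiere, A., Abe, K.: Policy testing in Markov decision processes. arXiv:2505.15342 (2025)
7. Boone, V., Maillard, O.-A.: The regret lower bound for communicating Markov decision processes. arXiv:2501.13013 (2025)
8. Decatur, S., Goldreich, O., Ron, D.: Computational sample complexity. SIAM J. Comput. (1999)
9. Blanc, G., Koch, C., Strassle, C., Tan, L.-Y.: Computational-statistical tradeoffs from NP-hardness. FOCS (2025)
10. Kane, D., Liu, S., Lovett, S., Mahajan, G.: Computational-statistical gaps in reinforcement learning. COLT (2022)
11. Franklin, M., Yung, M.: Communication complexity of secure computation. STOC (1992)
12. Alon, N., Edmonds, J., Luby, M.: Linear time erasure codes with nearly optimal recovery. FOCS (1995)
13. Spielman, D.: Linear-time encodable and decodable error-correcting codes. IEEE Trans. Inf. Theory (1996)
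14. Cramer, R., Damgård, I., Döttling, N., Fehr, S., Spini, G.: Linear secret sharing schemes from error correcting codes and universal hash functions. EUROCRYPT (2015)
15. Ménard, P., et al.: Fast active learning for pure exploration in reinforcement learning. ICML (2021)
16. Dinur, I.: The PCP theorem by gap amplification. J. ACM (2007)
17. Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications. Bull. AMS (2006)
18. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. (2001)

## A Proofs

### A.1 The Construction

**Proof (of Lemma 1).** Consider consecutive levels with $M$ and $3M$ blocks. Let $B$ be a set of new blocks of density at most $1/18$, that is, $|B|\le M/6$. For $r\in[3]$, put

$$
B_r=\{j\mid(j,r)\in B\},\qquad A_r=\Big\{i\ \Big|\ \sum_{j\in B_r}W_{ij}>d/3\Big\}.
$$

Then $\partial B\subseteq A_1\cup A_2\cup A_3$. By (2),

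$$
\tfrac d3|A_r|\le\tfrac d6|A_r|+\lambda d\sqrt{|A_r||B_r|},
$$

so $|A_r|\le36\lambda^2|B_r|$. Summing gives $|\partial B|\le3^{-(k+1)}|B|$. Taking the shadow thus reduces the density by a factor of at least $3^k$, and we may repeat the argument. Starting on level $\ell$, the set $\partial^\ell B$ has density at most $3^{-k\ell}/18\le1/(18n)$ among $n$ blocks. Hence it is empty.

For the second claim, condition on the word on one level. Different blocks are shared independently. Each block outside $\partial B$ sends at most $d$ shares into $B$, and these are uniform. The conditional distribution on $B$ therefore depends only on the contents of $\partial B$. Iterating, the distribution of $\mathrm{Enc}(w)$ on $B$ depends only on the level-0 blocks in $\partial^\ell B=\emptyset$. ∎

**Proof (of Lemma 2).** Let $B$ be the set of ambiguous blocks on some level. For a block outside $\partial B$ on the previous level, at least $2d$ of its shares have lists with at most one symbol. So at most one polynomial satisfies the conjunction in (3), and the block is unambiguous. Since $\partial$ is monotone, Lemma 1 implies that level 0 has no ambiguous block whenever level $\ell$ has at most $m/18$.

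In that case, no variable has both of its literals true. If the circuit accepts, the true literals extend to a satisfying assignment. This proves the second claim.

For $X_y$, no block on any level is ambiguous. By induction from level $\ell$ downwards, the polynomials used to produce $y$ satisfy the conjunctions in (3). Every list therefore contains exactly the symbol used in the encoding, and the circuit evaluates $\varphi$ at $w$. ∎

**Proof (of Lemma 3).** We show by induction that every false input or gate has value at least $1-\tau$. For inputs, this holds by definition. A false AND gate has a false child, to which the controller can move. A false OR gate has two false children. As its outgoing transitions have positive probability, it is almost surely left for one of them. Finally, the action play leads from $\hat s$ to the false output gate. ∎

### A.2 The Separation

**Proof (of Prop. 1).** For correctness, it suffices to consider $G_\varphi$ with $\varphi$ unsatisfiable and arbitrary probabilities. We view the samples at each input as an i.i.d. sequence drawn in advance. Let $X=\{z\mid p_z>2\varepsilon\}$.

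If $X$ has at most $m/18$ ambiguous blocks, Lemmas 2 and 3 place the value in $[1-2\varepsilon,1]$. The answer $1-\varepsilon$ is then valid.

Otherwise, Step 1 misses all ambiguous blocks with probability at most $(17/18)^{70}<1/40$. If it finds one, fix two inputs in $X$ for the same position of that block. By the Chernoff bound, each has at most $\varepsilon t$ moves to $s_-$ among its first $t$ samples with probability at most $e^{-\varepsilon t/4}\le1/80$. So Step 4 is reached with probability at most $1/20$. In both cases, the standard algorithm adds an error probability of at most $1/20$.

For the cost, consider a member of $\mathcal F_\varepsilon$. By Hoeffding's inequality, an input is reached fewer than $t$ times in $4t$ probes with probability at most $e^{-t/2}$. By the Chernoff bound, an input outside $X_y$ is marked with probability at most $e^{-\varepsilon t/6}$. Every position has only one input in $X_y$, so the probability of rejection is at most

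$$
J\big(e^{-t/2}+e^{-\varepsilon t/6}\big)\le1/40.
$$

Each probe takes at most two samples. The cost is thus at most $8tJ=O(1/\varepsilon)$. ∎

**Proof (of Prop. 2).** Let $w$ satisfy $\varphi$. We compare two random MDPs on $G_\varphi$.

*World 0* draws $y\sim\mathrm{Enc}(0^n)$ and uses $\mathcal M(\varphi,y)$. The circuit rejects $X_y$ by Lemma 2, so the value is at least $1-\varepsilon/2$ by Lemma 3.

*World 1* draws $y\sim\mathrm{Enc}(w)$ and modifies $\mathcal M(\varphi,y)$. At each OR gate that is true under $X_y$, we select a true child. We give it probability $\theta(1-\frac1{4N})$, and give the other child $\frac\theta{4N}$.

In World 1, the output gate is true, and both children of a true AND gate are true. A path passes through at most $N$ distinct gates. After the action play, every strategy therefore reaches an input in $X_y$ with probability at least $3/4$, and hence reaches $s_-$ with probability at least $3\varepsilon$. Probing reaches $s_+$ with probability at most $1/2$. So the value is at most $1-3\varepsilon$.

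*A common simulator.* Given access to the blocks of $y$, we answer the algorithm's first $T$ requests as follows.

- At an OR state, abort with probability $\theta$. Otherwise report the self-loop.
- At an input $z$, report $s_+$ with probability $1-4\varepsilon$. Otherwise read the block of $z$. Then report $s_-$ if $z\in X_y$; if $z\notin X_y$, report $s_-$ with probability $1/8$ and $s_+$ with probability $7/8$.
- At all other pairs, sample from the distribution common to both worlds.

The simulator also aborts instead of making more than $m/18$ reads. In either world, it can be coupled with the real run so that the two agree unless it aborts. The expected number of attempted reads is at most $4\varepsilon T$. By the union bound and Markov's inequality, it aborts with probability at most

$$
T\theta+\frac{4\varepsilon T}{m/18}\le0.001+0.072=0.073.
$$

Fix all randomness except $y$. Each complete simulated run then occurs exactly when certain blocks, at most $m/18$ of them, have certain contents. By Lemma 1, this is equally likely in both worlds. So the simulated run has the same distribution in both.

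Let $F$ be the event that the algorithm stops within $T$ samples with an answer of at least $1-3\varepsilon/2$. Such an answer is wrong in World 1, so $F$ has probability at most $0.1$ there. By the coupling, it has probability at most $0.173$ in World 0. Every smaller answer is wrong in World 0. The probability of stopping within $T$ samples in World 0 is therefore at most $0.273<1/3$. ∎

**Proof (of Thm. 1).** Item 1 is Prop. 1. Since every-state access can emulate simulation access, it suffices to prove the lower bounds for the former.

Suppose that a correct algorithm has cost at most $T=\lfloor m/(1000\varepsilon)\rfloor$ on all but finitely many members of $\mathcal F_\varepsilon$. Given a sufficiently large formula $\varphi$, first test whether $0^n$ satisfies it. If not, draw $y\sim\mathrm{Enc}(0^n)$ and simulate the algorithm on $\mathcal M(\varphi,y)$. Answer "unsatisfiable" exactly if it stops within $T$ samples.

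For unsatisfiable $\varphi$, this happens with probability at least $3/4$. For satisfiable $\varphi$, it happens with probability less than $1/3$ by Prop. 2. All transition probabilities are rational, so fair random bits simulate them efficiently with negligible error.

If the algorithm runs in polynomial time, we obtain $\mathsf{NP}\subseteq\mathsf{BPP}$. If it runs in time $2^{N^{1-\eta}}$, then $N=O(n^{1+\eta})$ gives total time $2^{O(n^{1-\eta^2})}$, contradicting rETH. Under the respective assumption, its cost thus exceeds $m/(1000\varepsilon)$ on infinitely many members. As $N=O(m)$ with a constant independent of $\varepsilon$, Items 2 and 3 follow. ∎

**Proof (of Cor. 1).** Set $\theta=1$, removing the self-loops at OR states. Insert a deterministic path of $m$ states between the action play and the output gate, and let `Audit` recognise these graphs instead. We still have $N=\Theta(m)$, and the smallest probability is $\varepsilon/2=1/32$. Lemma 3 and Prop. 1 are unaffected. In Prop. 2 we have $T<m$, so with simulation access no OR state is sampled within the first $T$ samples. The remaining arguments are unchanged. ∎

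### A.3 The Upper Bound

**Proof (of Lemma 4).** Let $\hat p=\xi/t_e$. Since $\binom{t_e}{\xi}\hat p^{\xi}(1-\hat p)^{t_e-\xi}\le1$, inequality (1) implies $t_e\,\mathrm{kl}(\hat p,q)\le\Lambda$, where $\mathrm{kl}$ is the binary relative entropy. Moreover, $(\sqrt{\hat p}-\sqrt q)^2\le\mathrm{kl}(\hat p,q)$. Rounding changes $\sqrt q$ by at most $1/\sqrt{t_e}$. As $\Lambda\ge1$, every point of the rounded interval satisfies $|\sqrt{\hat p}-\sqrt q|\le2\sqrt{\Lambda/t_e}$.

Write $\rho(\mu,\nu)=\sum_x\sqrt{\mu(x)\nu(x)}$ for the affinity of two distributions. For every pair $e$, we get

$$
1-\rho(Q_e,Q'_e)=\tfrac12\sum_r\Big(\sqrt{Q_e(r)}-\sqrt{Q'_e(r)}\Big)^2\le b_e.
$$

This is the only property of the weights used below.

Fix the internal randomness of the rule. Cut its run just before a sample would push the weight above a budget $x\in[0,1]$. We claim that the distributions of the cut run under $Q$ and $Q'$ have affinity at least $1-x$, by induction on the maximal number of samples. If no sample is taken, the affinity is 1. Otherwise, the first sample is at a pair $e$ with $b_e\le x$, and every continuation has budget $x-b_e$. The affinity is then at least $(1-b_e)(1-x+b_e)\ge1-x$.

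Total variation distance is at most $\sqrt{1-\rho^2}\le\sqrt{2x}$, which is $1/10$ for $x=1/200$. The cut run determines whether both $F$ and $Z\le1/200$ hold. Averaging over the internal randomness completes the proof. ∎

**Proof (of Lemma 5).** Choose $Q,Q'\in\mathcal C$ whose values differ by more than $2\varepsilon$. Every answer is wrong for at least one of them. Both have the given graph, so the algorithm is correct on both.

By Lemma 4, the probability under $P$ of stopping within $T$ samples, with $Z\le1/200$ and an answer wrong for $Q$, is at most $1/10+1/10$. The same holds for $Q'$. Since the algorithm stops within $T$ samples with probability at least $3/4$, we obtain $\Pr_P[Z>1/200]\ge3/4-2/5>1/4$. ∎

**Proof (of Thm. 2).** *Every-state access.* After $j$ rounds we have $t_e=jD_e$. With $\Lambda=\ln(10N(Nj+1))$, any $T$ samples thus have weight at most $8\Lambda T/j$. This is at most $1/200$ for some $j=O(T\log(2NT))$. Under coverage, Lemma 5 then forces $U-L\le2\varepsilon$. Each round takes $N$ samples, which gives the claimed cost.

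*Simulation access.* Set $C_1=3\cdot10^5$. By the end of phase $H$, at most $2HR$ samples have been taken. For a sufficiently large constant $C_2$, we have $\Lambda\ge\ln(10N(2HR+1))$, so the weights are valid throughout the phase.

Fix a phase with $H\ge T$. Call an episode *productive* if its unrounded weight exceeds $1/400$. Suppose that an episode begins with $P\in\mathcal C$ and $U-L>2\varepsilon$. By Lemma 5, the competitor collects rounded weight above $1/200$ with probability more than $1/4$ under $P$. By Lemma 4, it does so with probability more than $3/20$ under $\hat P$. The chosen rule is at least as good under $\hat P$, so by Lemma 4 again it succeeds with probability more than $1/20$ under $P$. Rounding adds at most $1/400$ in total. Hence the episode is productive with conditional probability at least $1/20$.

Next, we bound the number of productive episodes. Put $K_e=8D_e\Lambda\ge1$ and

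$$
\Phi=\sum_eK_e\ln(1+t_e/K_e).
$$

Throughout the phase, $0\le\Phi\le8N\Lambda^2$. An episode with $v_e$ samples at each pair $e$ and unrounded weight $Z$ increases $\Phi$ by

$$
\sum_eK_e\ln\Big(1+\frac{v_e}{K_e+t_e}\Big)\ \ge\ \sum_e\ln\Big(1+\frac{v_eb_e}{2}\Big)\ \ge\ \ln\Big(1+\frac Z2\Big).
$$

The first step uses Bernoulli's inequality and $K_e/(K_e+t_e)\ge b_e/2$. A productive episode thus adds at least $\ln(1+1/800)\ge1/801$. The phase has at most $6408N\Lambda^2<R/40$ of them.

For the final estimate, also count an episode as productive if `CS` has stopped or coverage has failed before it. Each of the $R$ episodes is then counted with conditional probability at least $1/20$. By the Chernoff bound, fewer than $R/40$ are counted with probability at most $e^{-R/160}$. This bounds the probability that coverage holds and `CS` completes the phase without stopping.

The first phase with $H\ge T$ has $H<2T$. So `CS` stops within $2HR=O(NT\log^2(2NT))$ samples with probability at least $9/10-e^{-R/160}\ge3/4$.

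*Correctness and running time.* Under coverage, any answer of `CS` is valid. Correct algorithms exist and have finite cost on every input, so the bounds above apply for some $T$. As $e^{-R/160}\to0$ over the phases, `CS` stops almost surely under coverage with either sampler. Hence it is correct. Both samplers take time polynomial in $N$ and the number of samples, and by Sec. 2.3 so does the stopping test on almost acyclic MDPs. ∎
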